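\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Learning Both Factors of a Separable Operator-valued Kernel\\
for Ridge Regression Is Convex up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separable operator-valued kernel is the product of a scalar kernel and an output operator. We study kernel ridge regression with fully observed outputs when both factors are learned, each as an $\ell_r$-constrained combination of an arbitrary dictionary. The problem is not convex, and alternating minimization can stop arbitrarily far from the optimum. We prove that it is convex up to an absolute constant $C$: for random positive operators $G$ and $T$, which may be dependent and whose values need not commute,
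\[
(\lambda I+\E G\otimes\E T)^{-1}\preceq C\;\E\,(\lambda I+G\otimes T)^{-1}.
\]
The same holds for $m$ tensor factors, with a constant that depends only on $m$. For finite-dimensional outputs and dictionaries of size $M$, the proof yields a polynomial-time algorithm that comes within this constant of the global optimum in $O(M\log M)$ iterations. The constant we obtain is very large and we do not determine the best one. For two factors and $\ell_1$ constraints, every ratio below $2$ is NP-hard to achieve. If one fixed separable kernel is added to the learned one, every constant ratio becomes NP-hard.

\medskip\noindent\textbf{Key-words:} operator-valued kernels, multiple kernel learning, operator convexity, triangular truncation, hardness of approximation.
\end{abstract}

\section{Introduction}

Operator-valued kernels extend regularized learning to outputs that are vectors or curves~\cite{MP}. The most common ones are separable, $K(w,z)=G(w,z)T$, where the scalar kernel $G$ compares inputs and the positive operator $T$ describes the structure of the outputs. Their appeal is largely computational, since the ridge regression system can be solved by diagonalizing the two factors separately. They leave the user with two choices to make, and one would like the data to make both.

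Kadri, Rakotomamonjy, Bach and Preux~\cite{KRBP} approached this question by extending multiple kernel learning~\cite{Lanckriet,Kloft} to operator-valued kernels. In their application to finger movement decoding, eight scalar kernels are paired with three operators: the identity, a multiplication operator and an integral operator. Their formulation (MovKL) has two cases. If $T$ is fixed and only $G$ is learned, the kernel stays separable. If each pair receives its own weight, the problem is still convex, but the result is a sum of separable kernels. It has no single output operator, and its linear system is solved by an inner iteration. In this paper we consider the remaining possibility, which is to learn $G$ from one dictionary and $T$ from another, so that the result is separable. The objective is then not convex.

Several neighboring problems have been studied. When $G$ is fixed, learning $T$ can be cast as a convex problem~\cite{Dinuzzo,Ciliberto}. Sindhwani, Minh and Lozano~\cite{SML} learn a combination of scalar kernels together with an output matrix of bounded trace. They use block coordinate descent and give rates for the convex subproblems. Related models learn a feature covariance and a task covariance by alternating steps~\cite{ZS,Zhao}. These works on joint learning do not compare the value reached with the global optimum. On the side of matrix analysis, $(G,T)\mapsto G^{-1}\otimes T^{-1}$ is jointly convex~\cite{Ando}, so our problem is convex in the interpolation limit. Lieb's concavity theorem~\cite{Lieb} implies that $(I+G^a\otimes T^b)^{-1}$ is jointly convex when $a,b\ge0$ and $a+b\le1$. Ridge regression is the case $a=b=1$, where convexity already fails for numbers.

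We ask by how much it fails. If each dictionary consists of commuting matrices, the objective splits into scalar terms and Markov's inequality shows that only a constant factor is lost. But Gram matrices of different kernels seldom commute, and neither do multiplication and integral operators. To our knowledge, no dimension-free bound was known without commutativity. The contributions of this paper are the following:
\begin{itemize}
\item we prove that the ridge objective of a product of $m$ arbitrary positive operators satisfies Jensen's inequality up to a constant $C_m$ that depends only on $m$, in Hilbert spaces of any dimension (Section~\ref{sec:setting}),
\item for finite-dimensional outputs, we give an algorithm that reaches the global optimum within the factor $C_m$ and only ever fits separable kernels; it is also within $1+\eta$ of the optimum for a regularization parameter that is larger by a factor polynomial in $1/\eta$ (Section~\ref{sec:solve}),
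\item for $m=2$ and $\ell_1$ constraints, we prove that no ratio below $2$ can be reached in polynomial time unless $\mathrm{P}=\mathrm{NP}$, and that no constant ratio can be reached once a second, fixed, separable kernel is present (Section~\ref{sec:hard}).
\end{itemize}
Proofs are given in the appendix.

\section{Problem Setting}\label{sec:setting}

We first fix notation and recall the result from operator theory on which our upper bounds rest. We then state the learning problem and the convexity theorem.

\subsection{Notations and Preliminaries}

Hilbert spaces are real unless stated otherwise, and ``positive'' means positive semidefinite. We write $\preceq$ for the corresponding order, $Z^+$ for the pseudo-inverse of a matrix $Z$, and $\|Z\|_\nu$ for the $\ell_\nu$ norm of its singular values. Orthogonality of matrices refers to $\langle Z,Z'\rangle=\tr(Z^\top Z')$. The block diagonal matrix with blocks $Z$ and $Z'$ is $Z\oplus Z'$.

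\begin{de}[marginals]
Let $\xi\in\Hs_1\otimes\cdots\otimes\Hs_m$, with all spaces finite-dimensional. Let $\xi_{(j)}$ be the unfolding of $\xi$ into a matrix whose rows are indexed by the $j$th factor. The $j$th marginal of $\xi$ is $\rho_j=\xi_{(j)}\xi_{(j)}^\top$.
\end{de}

Thus $\tr\rho_j=\|\xi\|^2$, and applying a matrix $N$ to the $j$th factor of $\xi$ gives a tensor of norm $\|N\rho_j^{1/2}\|_2$.

\begin{theo}[Macaev; see {\cite[Chapter III]{GK}} and \cite{Davies}]\label{th:macaev}
For each $1<\nu<\infty$ there is a constant $\tau_\nu$ such that the upper triangular part of any square matrix $Z$, of any size, has $\nu$-norm at most $\tau_\nu\|Z\|_\nu$.
\end{theo}

\subsection{Learning the Factors in Dual Variables}

We observe $(x_i,y_i)_{i=1}^n$ with $y_i$ in a Hilbert space $\mathcal{G}_y$. Let $K$ be an operator-valued kernel with reproducing kernel Hilbert space $\mathcal{F}$ and block kernel matrix $\K=[K(x_i,x_j)]$. With $y=(y_1,\dots,y_n)$ and $\lambda>0$, the optimal value of ridge regression is
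\begin{equation}\label{eq:J}
J_\lambda(\K)=\min_{f\in\mathcal F}\sum_{i=1}^n\|y_i-f(x_i)\|^2+\lambda\|f\|_{\mathcal F}^2
=\langle y,(I+\K/\lambda)^{-1}y\rangle .
\end{equation}
We write $J=J_1$, so that $J_\lambda(\K)=J(\K/\lambda)$. In dual variables,
\begin{equation}\label{eq:dual}
J(\K)=\max_\alpha\ 2\langle y,\alpha\rangle-\|\alpha\|^2-\langle\alpha,\K\alpha\rangle .
\end{equation}
The function $J$ is nonincreasing in $\K$, and $J(\K/c)\le cJ(\K)$ for $c\ge1$.

For a separable kernel, $\K$ is the tensor product of a Gram matrix and an output operator. We allow the output operator to be a tensor product itself, for instance of an operator on time and an operator on fingers. So let $m\ge2$, $\Hs_1=\R^n$ and $\mathcal G_y=\Hs_2\otimes\cdots\otimes\Hs_m$. On each $\Hs_j$ we are given bounded positive operators $T_{j,1},\dots,T_{j,M}$, with $M\ge2$. For $j=1$ they are the Gram matrices of $M$ scalar kernels. Given exponents $1\le r_j<\infty$, the \emph{factor learning problem} is
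\begin{equation}\label{eq:prob}
J^\star_\lambda=\min_{d}\ J_\lambda(\K_d),\qquad
\K_d=\bigotimes_{j=1}^m\Big(\sum_{k=1}^M d_{j,k}T_{j,k}\Big),\qquad
d_{j,k}\ge0,\quad \sum_k d_{j,k}^{\,r_j}\le1 .
\end{equation}

If $\sum_j1/r_j\le1$, each product $\prod_jd_{j,k_j}$ is concave in the variables $d_{j,k}^{\,r_j}$, and the problem is convex in these variables. A similar condition appears in composite kernel learning~\cite{SGR}. Sparse combinations fall outside this range, and there alternating minimization can fail badly. For example, take $m=M=2$, $r_1=r_2=\lambda=1$, the dictionaries $\{\diag(1,0),\diag(0,w)\}$ and $\{\diag(1,0),\diag(0,1)\}$, and $y=\diag(1,\sqrt w)$. Then
\[
J(\K_d)=\frac1{1+d_{1,1}d_{2,1}}+\frac{w}{1+w\,d_{1,2}d_{2,2}} .
\]
At $d_{1,1}=d_{2,1}=1$ each factor is optimal given the other and the value is $w+1/2$. The optimum is less than $2$.

\subsection{Convexity up to a Constant}

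Our first result shows that the objective nevertheless stays within a constant factor of its convex envelope.

\begin{theo}\label{th:jensen}
For each $m\ge2$ there is a constant $C_m$ with the following property. Let $\Hs_1,\dots,\Hs_m$ be Hilbert spaces of any dimension. Let $(T_1,\dots,T_m)$ be a random tuple of bounded positive operators on these spaces, taking finitely many values. Then for every $\lambda>0$,
\begin{equation}\label{eq:jensen}
\big(\lambda I+\E T_1\otimes\cdots\otimes\E T_m\big)^{-1}\preceq
C_m\,\E\big(\lambda I+T_1\otimes\cdots\otimes T_m\big)^{-1}.
\end{equation}
\end{theo}

No independence, commutativity or compactness is assumed. We will see in Section~\ref{sec:hard} that $C_2$ cannot be smaller than $2$, and that no such constant exists if a fixed term $G_0\otimes T_0$ is added to $\lambda I$ on both sides.

\section{Solving the Factor Learning Problem}\label{sec:solve}

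Being close to a convex function does not by itself make a function easy to minimize, because its gradient may point the wrong way. We therefore prove Theorem~\ref{th:jensen} in a constructive form, which supplies a substitute for the gradient.

In this section the spaces $\Hs_j$ are finite-dimensional, as they are for sampled curves. We absorb $\lambda$ into the first dictionary. We also assume that each $\sum_kT_{j,k}$ is invertible and that $y\ne0$. To arrange this, restrict $\Hs_j$ to the range of $\sum_kT_{j,k}$. The discarded component of $y$ adds the same nonnegative number to all values of $J$, so the guarantees below are preserved. If nothing of $y$ remains, all weights are optimal.

\subsection{Reweighting algorithm}

\begin{prop}\label{prop:cert}
For each $m\ge2$ there is a constant $c_m\ge1$ with the following property. Given $y$ and positive definite $\bar T_1,\dots,\bar T_m$, the positive matrices $Q_1,\dots,Q_m$ constructed in Section~\ref{sec:scores} satisfy $\tr(Q_j\bar T_j)\le1$. Moreover, if $0<\eps\le1$ and $T_1,\dots,T_m$ are positive with $\tr(Q_jT_j)\le\eps$ for all $j$, then
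\[
J(T_1\otimes\cdots\otimes T_m)\ \ge\ \big(1-c_m\eps^{1/(2m)}\big)\,J(\bar T_1\otimes\cdots\otimes\bar T_m).
\]
\end{prop}

In other words, a product kernel can be much better than the current one only if one of the linear scores $\tr(Q_jT_j)$ is large. Algorithm~1 moves weight toward the dictionary elements with large scores. The update and its logarithmic potential are adapted from the soft-Bayes rule of online prediction~\cite{OLL}.

\begin{center}
\begin{tabular}{l}
\hline\\[-0.9em]
\textbf{Algorithm 1}\ \ Factor learning\\
\hline\\[-0.7em]
\textbf{Input}\ \ $y$ and $T_{j,k}$ for $j\le m$, $k\le M$\\[0.1cm]
$h\longleftarrow 1/(4M)$,\quad $u_{j,k}\longleftarrow 1/M$\\[0.1cm]
\textbf{for} $t=1,\dots,\lceil4M\ln M\rceil$ \textbf{do}\\[0.1cm]
$\quad d_{j,k}\longleftarrow u_{j,k}^{1/r_j}$,\quad $\bar T_j\longleftarrow\sum_kd_{j,k}T_{j,k}$\\[0.1cm]
$\quad$solve $(I+\bar T_1\otimes\cdots\otimes\bar T_m)\alpha=y$ and record $J(\K_d)=\langle y,\alpha\rangle$\\[0.1cm]
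$\quad$compute $Q_1,\dots,Q_m$ by (\ref{eq:Q})\\[0.1cm]
$\quad\pi_{j,k}\longleftarrow d_{j,k}\tr(Q_jT_{j,k})$\\[0.1cm]
$\quad u_{j,k}\longleftarrow(1-2h)u_{j,k}+h\pi_{j,k}+h/M$\\[0.1cm]
\textbf{end for}\\[0.1cm]
\textbf{return} the weights $\hat d$ with the smallest recorded value\\[0.1cm]
\hline
\end{tabular}
\end{center}

\begin{theo}\label{th:algo}
Let the spaces $\Hs_j$ be finite-dimensional. For all dictionaries, all $1\le r_j<\infty$ and all $\lambda>0$, Algorithm~1 returns feasible weights with
\[
J_\lambda(\K_{\hat d})\le C_m\,J^\star_\lambda .
\]
Moreover, for every $0<\eta\le1$,
\[
J_\lambda(\K_{\hat d})\le(1+\eta)\,J^\star_{\lambda'},\qquad\text{where }\lambda'=C_m\,\eta^{-2m^2}\lambda .
\]
For fixed $m$, fixed rational $r_j$ and rational data, a rounded version of the algorithm runs in polynomial time and has the same guarantees.
\end{theo}

The second bound is the more informative one when the residual error is large. For $m=2$ it says that the regularized error of the returned predictor is at most
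\[
(1+\eta)\Big(\sum_i\|y_i-f(x_i)\|^2+C_2\,\eta^{-8}\lambda\|f\|^2_{\mathcal F}\Big)
\]
for every feasible kernel and every $f$ in its space $\mathcal F$. The constant multiplies only the penalty of the competitor.

\subsection{Computing the scores}\label{sec:scores}

\begin{de}[graph space]
For square matrices $R$ and $D$ of the same size, $\Gamma(R,D)$ is the linear space of all matrices $Z\oplus RZD$.
\end{de}

The orthogonal projection of $Z_0\oplus Z_1$ onto $\Gamma(R,D)$ is found by solving $Z+R^\top RZDD^\top=Z_0+R^\top Z_1D^\top$. This is again a ridge system with a separable kernel.

Let $p=2m$ and $\bar\K=\bar T_1\otimes\cdots\otimes\bar T_m$. Rescale $y$ so that $J(\bar\K)=1$, and put
\[
\alpha=(I+\bar\K)^{-1}y,\qquad\beta=\bar\K^{1/2}\alpha,\qquad\text{so that}\quad\|\alpha\|^2+\|\beta\|^2=1 .
\]
For each $j$ we proceed in three steps, dropping the index $j$ from the intermediate objects.
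\begin{enumerate}
\item Let $\rho$ and $\sigma$ be the $j$th marginals of $\alpha$ and $\beta$. Put $a=\rho^{1/p}$, $b=\sigma^{1/p}$ and $A=a\oplus b$. Then $\|A\|_p=1$.
\item Put $D=a^+\bar T_j^{-1/2}b$, and let $\Pi$ be the orthogonal projection onto $\Gamma(\bar T_j^{1/2},D)$. The matrix $\beta_{(j)}$ equals $\bar T_j^{1/2}\alpha_{(j)}$ times an invertible matrix, so $\bar T_j^{-1/2}b$ and $a$ have the same range. Hence $\bar T_j^{1/2}aD=b$, that is, $\Pi A=A$.
\item For $\ell\in\mathbb Z$, let $A_\ell$ be the spectral part of $A$ with eigenvalues in $(2^{\ell-1},2^\ell]$, and let $B_\ell$ be the second block of $\Pi A_\ell$. Define
\begin{equation}\label{eq:Q}
Q_j=2^{1-p}\,\bar T_j^{-1/2}\Big(\sigma+\sum_\ell2^{(p-2)\ell}B_\ell B_\ell^\top\Big)\bar T_j^{-1/2}.
\end{equation}
\end{enumerate}
The sum has at most $2\dim\Hs_j$ nonzero terms. The term containing $\sigma$ is proportional to the negative gradient of $J$ in the $j$th factor. The other terms account for what can be gained by changing several factors at once.

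To prove Proposition~\ref{prop:cert}, we turn $\alpha$ into a good dual vector for the competing kernel by applying one correction to each tensor factor. Each correction is a projection onto a graph space. It is easy to see that it is small in the norm $\|\cdot\|_2$, but applying $m$ corrections together requires the norm $\|\cdot\|_{2m}$. Theorem~\ref{th:macaev} allows us to pass from one to the other. The plan of factoring an object and then using the boundedness of a Riesz-type projection on the factors comes from Pisier's work on interpolation of Hardy spaces and triangular matrices~\cite{Pisier}. The corrections play the role of Bourgain's analytic cut-off functions~\cite{Bourgain}.

\section{Hardness of Approximation}\label{sec:hard}

We now take $m=2$, $r_1=r_2=1$ and $\lambda=1$. An instance consists of rational positive dictionary matrices and rational finite-dimensional outputs. As in~\cite{KRBP}, we distinguish kernels with one output operator from kernels with several.

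\medskip
\textbf{Case 1: one separable kernel.} This is problem~(\ref{eq:prob}). The loss of a constant factor in Theorem~\ref{th:algo} cannot be avoided.

\begin{theo}\label{th:hard1}
For every constant $c<2$, it is NP-hard to find feasible $d$ with $J(\K_d)\le cJ_1^\star$. In addition, inequality~(\ref{eq:jensen}) for $m=2$ does not hold with any constant smaller than $2$.
\end{theo}

\textbf{Case 2: two separable kernels.} Suppose that the instance also contains a fixed kernel matrix $\K_0=G_0\otimes T_0$, with $G_0$ and $T_0$ positive, and that we minimize $J(\K_0+\K_d)$. This is the smallest extension of Case~1 to a sum of separable kernels. It is a special case of learning the factors of two terms.

\begin{theo}\label{th:hard2}
For every constant $c$, it is NP-hard to find feasible $d$ with $J(\K_0+\K_d)\le c\min_{d'}J(\K_0+\K_{d'})$, even if $G_0$ and $T_0$ are diagonal. In addition, if $\lambda I$ is replaced by $\lambda I+\K_0$ in~(\ref{eq:jensen}), no constant is valid for all instances with $m=2$.
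\end{theo}

Both theorems come from one reduction. After a diagonal rescaling, the ridge term forces the dual variable to be nearly upper triangular. A second separable term can force it to be nearly diagonal. On the diagonal pattern, a product kernel can test whether two labels from an arbitrarily large alphabet are equal. On the triangular pattern it can still do so for an alphabet of size two.

\section{Conclusion}\label{sec:conclusion}

We have shown that the scalar kernel and the output operator of a separable kernel can be learned together, from arbitrary dictionaries, to within an absolute constant of the best ridge objective. The reason is an approximate operator convexity that holds for any fixed number of tensor factors. Under $\ell_1$ constraints and unless $\mathrm P=\mathrm{NP}$, the boundary is exact in the number of separable terms: one term admits a constant ratio and two terms do not.

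The size of the constant remains open. Our proof gives a value of $C_2$ far too large to be a useful numerical guarantee, whereas our lower bound is $2$. We have not tested Algorithm~1 on data, and we have not treated other losses or partially observed outputs.

\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:cert}}

We need three lemmas. Throughout, $p=2m\ge4$. The first lemma uses the device of averaging triangular truncations, as in~\cite{Davies}.

\begin{lem}\label{lem:graph}
Let $1<\nu<\infty$, and let $\Pi$ be the orthogonal projection onto $\Gamma(R,D)$ in the space of matrices $Z_0\oplus Z_1$. Then $\Pi$ and $I-\Pi$ have norm at most $2\tau_\nu$ with respect to $\|\cdot\|_\nu$, for all $R$ and $D$.
\end{lem}

\begin{proof}
Multiplying each block on the left and on the right by orthogonal matrices preserves all norms $\|\cdot\|_\nu$. By the singular value decompositions of $R$ and $D$, we may thus assume that both are diagonal and nonnegative. Then $\Pi$ acts on the pair of $(i,k)$ entries of the two blocks by
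\[
\frac1{1+c^2}\begin{pmatrix}1&c\\c&c^2\end{pmatrix},\qquad c=R_{ii}D_{kk}.
\]
So $\Pi$ and $I-\Pi$ are $2\times2$ arrays of entrywise multipliers $\pm\varphi(R_{ii}D_{kk})$, where $\varphi(c)$ is one of $1/(1+c^2)$, $c/(1+c^2)$ and $c^2/(1+c^2)$.

Each $\varphi$ has total variation $1$ on $[0,\infty)$. The first two satisfy $\varphi(c)=-\int_0^\infty\mathbf 1\{c<v\}\varphi'(v)\,dv$, and the third satisfies $\varphi(c)=\int_0^\infty\mathbf 1\{c\ge v\}\varphi'(v)\,dv$. In the pattern $\mathbf 1\{R_{ii}D_{kk}<v\}$, and in its complement, the supports of the rows are nested. After reordering rows and columns, such a pattern is a submatrix of an upper triangular pattern. By Theorem~\ref{th:macaev} it is a multiplier of norm at most $\tau_\nu$. Hence each of the four multipliers has norm at most $\tau_\nu$, and the array has norm at most $2\tau_\nu$.
\end{proof}

The second lemma is a H\"older inequality for tensors. Its proof is the usual complex interpolation argument for weighted noncommutative $L^p$ spaces~\cite{Kosaki}.

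\begin{lem}\label{lem:holder}
Let $\xi\in\Hs_1\otimes\cdots\otimes\Hs_m$ have marginals $\rho_j$. For all square matrices $N_j$,
\[
\|(N_1\otimes\cdots\otimes N_m)\xi\|\le\prod_{j=1}^m\|N_j\rho_j^{1/p}\|_p .
\]
\end{lem}

\begin{proof}
The tensor $\xi$ lies in the tensor product of the ranges of the $\rho_j$. Put $V_j=N_j\rho_j^{1/p}$. If some $V_j$ vanishes, both sides are zero. Otherwise scale $N_j$ so that $\|V_j\|_p=1$, and let $V_j=U_j|V_j|$ be a polar decomposition. Complexify the spaces and define, for $z\in\mathbb C^m$,
\[
F(z)=\Big(\bigotimes_jU_j|V_j|^{mz_j}\rho_j^{-z_j/2}\Big)\xi,
\]
where powers of a positive matrix are taken to be zero on its null space. The function $F$ is entire, and it is bounded when $\operatorname{Re}z$ is bounded. By the three lines theorem, $g(x)=\sup_{\operatorname{Re}z=x}\|F(z)\|$ is log-convex on $\R^m$.

Let $\operatorname{Re}z$ be the $j$th coordinate vector. All factors other than the $j$th are then contractions, so
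\[
\|F(z)\|\le\big\||V_j|^{mz_j}\rho_j^{(1-z_j)/2}\big\|_2\le\big\||V_j|^m\big\|_2=1 .
\]
Therefore $g(1/m,\dots,1/m)\le1$. Since $F(1/m,\dots,1/m)=(\bigotimes_jN_j)\xi$, the lemma follows.
\end{proof}

The third lemma is an interpolation bound of Marcinkiewicz type, in which the $2$-norm is needed only on finitely many explicit matrices.

\begin{lem}\label{lem:interp}
Let $A$ be positive with $\|A\|_p=1$, and let $A_\ell$ be its dyadic spectral parts as in Section~\ref{sec:scores}. Let $\Psi$ be a linear map, defined on a space of matrices containing the $A_\ell$, of norm at most $\kappa$ with respect to $\|\cdot\|_{2p-2}$. Then
\[
\|\Psi A\|_p^p\le2p\,\kappa^{p-1}\Big(\sum_\ell2^{(p-2)\ell}\|\Psi A_\ell\|_2^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
The function $Z\mapsto\|Z\|_p^p$ is convex, and its gradient at $Z$ has $2$-norm $p\|Z\|_{2p-2}^{p-1}$. With $A_{\le\ell}=\sum_{k\le\ell}A_k$, this gives
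\[
\|\Psi A_{\le\ell}\|_p^p-\|\Psi A_{\le\ell-1}\|_p^p\le p\,\kappa^{p-1}\|A_{\le\ell}\|_{2p-2}^{p-1}\,\|\Psi A_\ell\|_2 .
\]
Sum over $\ell$ and apply the Cauchy--Schwarz inequality. It remains to note that, with $s$ running over the nonzero eigenvalues of $A$,
\[
\sum_\ell2^{-(p-2)\ell}\|A_{\le\ell}\|_{2p-2}^{2p-2}
=\sum_ss^{2p-2}\sum_{\ell:\,2^\ell\ge s}2^{-(p-2)\ell}\le\frac43\sum_ss^p=\frac43 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
We use the notation of Section~\ref{sec:scores}, with $J(\bar\K)=1$. Since $\|B_\ell\|_2\le\|A_\ell\|_2$ and $\sum_\ell2^{(p-2)\ell}\|A_\ell\|_2^2\le2^{p-2}\|A\|_p^p$, we have $\tr(Q_j\bar T_j)\le2^{1-p}(1+2^{p-2})\le1$.

\emph{Step 1: correcting one factor.} Fix $j$ and put
\[
S_j=\bar T_j^{-1/2}T_j\bar T_j^{-1/2},\qquad W_j=(I+S_j)^{1/2}.
\]
The hypothesis $\tr(Q_jT_j)\le\eps$ reads
\begin{equation}\label{eq:hyp}
\tr(S_j\sigma)+\sum_\ell2^{(p-2)\ell}\tr(B_\ell^\top S_jB_\ell)\le2^{p-1}\eps .
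\end{equation}
Let $\Pi'$ be the orthogonal projection onto $\Gamma(W_j\bar T_j^{1/2},D)$, and let $\Psi=(I-\Pi')\Pi$. Multiplying the second block of $\Pi A_\ell$ by $W_j$ gives an element of the range of $\Pi'$. Since $(W_j-I)^2\preceq S_j$,
\[
\|\Psi A_\ell\|_2^2\le\|(W_j-I)B_\ell\|_2^2\le\tr(B_\ell^\top S_jB_\ell).
\]
By Lemma~\ref{lem:graph}, $\Psi$ has norm at most $\kappa=4\tau_{2p-2}^2$ with respect to $\|\cdot\|_{2p-2}$, whatever $T_j$ is. Also $\Psi A=A-\Pi'A$, because $\Pi A=A$. Lemma~\ref{lem:interp} and (\ref{eq:hyp}) give
\[
\|A-\Pi'A\|_p\le\delta,\qquad\text{where}\quad\delta^p=2p\,\kappa^{p-1}(2^{p-1}\eps)^{1/2}.
\]
Write $\Pi'A=Z\oplus W_j\bar T_j^{1/2}ZD$ and define
\[
N_j=Za^+,\qquad N_j'=W_j\bar T_j^{1/2}N_j\bar T_j^{-1/2}.
\]
Then $(N_j-I)a=(Z-a)a^+a$ and $N_j'b=W_j\bar T_j^{1/2}ZD$. As $a^+a$ is an orthogonal projection, we obtain, restoring the index $j$,
\begin{equation}\label{eq:close}
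\big\|(N_j-I)a_j\oplus(N_j'-I)b_j\big\|_p\le\delta .
\end{equation}

\emph{Step 2: correcting all factors together.} For any matrices $L_j$ and $L_j'$, Lemma~\ref{lem:holder} and the scalar H\"older inequality give
\begin{equation}\label{eq:pair}
\Big\|\big(\textstyle\bigotimes_jL_j\big)\alpha\Big\|^2+\Big\|\big(\bigotimes_jL_j'\big)\beta\Big\|^2
\displaystyle\le\prod_j\|L_ja_j\|_p^2+\prod_j\|L_j'b_j\|_p^2\le\prod_j\|L_ja_j\oplus L_j'b_j\|_p^2 .
\end{equation}
Let $\tilde\alpha=(\bigotimes_jN_j)\alpha$ and $\tilde\beta=(\bigotimes_jN_j')\beta$. Expand $N_j=I+(N_j-I)$ and $N_j'=I+(N_j'-I)$, and apply (\ref{eq:pair}) to each term. By (\ref{eq:close}) and $\|a_j\oplus b_j\|_p=1$,
\begin{equation}\label{eq:delta}
\|(\tilde\alpha,\tilde\beta)-(\alpha,\beta)\|\le\delta':=(1+\delta)^m-1 .
\end{equation}

\emph{Step 3: evaluating the dual objective.} Let $\W=\bigotimes_jW_j$ and $\K=\bigotimes_jT_j$. By construction $\tilde\beta=\W\bar\K^{1/2}\tilde\alpha$, so
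\[
\|\tilde\beta\|^2=\big\langle\tilde\alpha,\textstyle\bigotimes_j(\bar T_j+T_j)\,\tilde\alpha\big\rangle\ge\langle\tilde\alpha,\K\tilde\alpha\rangle .
\]
Put $v=(\alpha,\W^{-1}\beta)$ and $\tilde v=(\tilde\alpha,\tilde\beta)$. Since $y=\alpha+\bar\K^{1/2}\beta$, we have $\langle y,\tilde\alpha\rangle=\langle v,\tilde v\rangle$. Using $\tilde\alpha$ in (\ref{eq:dual}) gives
\[
J(\K)\ge2\langle v,\tilde v\rangle-\|\tilde v\|^2=\|v\|^2-\|v-\tilde v\|^2 .
\]
For numbers $s_j\ge0$ and $w=\prod_j(1+s_j)^{1/2}$, we have $(1-w^{-1})^2\le1-w^{-2}\le\sum_js_j$. The $S_j$ act on different tensor factors and hence commute. With $\omega=\sum_j\tr(S_j\sigma_j)$, it follows that
\[
\|\beta-\W^{-1}\beta\|^2\le\|\beta\|^2-\|\W^{-1}\beta\|^2\le\omega .
\]
Thus $\|v\|^2\ge1-\omega$, and $\|v-\tilde v\|\le\sqrt\omega+\delta'$ by (\ref{eq:delta}). We conclude that $J(\K)\ge1-3\omega-2\delta'^2$. Finally, $\omega\le m2^{p-1}\eps$ by (\ref{eq:hyp}), and for $\eps\le1$ the number $\delta'^2$ is at most $\eps^{1/p}$ times a constant that depends only on $m$.
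\end{proof}

\section{Proofs of Theorems~\ref{th:jensen} and~\ref{th:algo}}

Put $\Theta_m=(24m)^m(2c_m)^{2m^2}$ and $C_m=4\Theta_m$. In the setting of Proposition~\ref{prop:cert}, suppose that
\begin{equation}\label{eq:good}
\tr(Q_jT_j)\le24m\quad\text{for all }j .
\end{equation}
Given $0<\eta\le1$, apply the proposition with $\eps=(\eta/(2c_m))^{2m}$ to the operators $\eps T_j/(24m)$. Since $(1-\eta/2)^{-1}\le1+\eta$, we get, for $\K=\bigotimes_jT_j$,
\begin{equation}\label{eq:cons}
J(\bar\K)\le(1+\eta)\,J\big(\eta^{2m^2}\K/\Theta_m\big).
\qquad\text{In particular,}\quad J(\bar\K)\le2\Theta_mJ(\K).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:jensen}]
We may take $\lambda=1$. Let $\bar T_j=\E T_j$. We must show that $J(\bar\K)\le C_m\E J(\K)$ for every $y\neq0$.

Suppose first that the spaces are finite-dimensional and the $\bar T_j$ are invertible. The nonnegative variable $\sum_j\tr(Q_jT_j)$ has mean at most $m$, so (\ref{eq:good}) holds with probability at least $1/2$. Then (\ref{eq:cons}) gives the claim. If some $\bar T_j$ is singular, add $\zeta I$ to every $T_j$ and let $\zeta\to0$.

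In general, choose finite-dimensional subspaces of the $\Hs_j$, and let $J'$ be the maximum in (\ref{eq:dual}) over their tensor product. This is the objective for the compressed operators and the projected $y$. Hence $J'(\bar\K)\le C_m\E J'(\K)\le C_m\E J(\K)$. The union of these tensor products is dense, so the supremum of $J'(\bar\K)$ over all choices is $J(\bar\K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:algo}]
We have $\pi_{j,k}\ge0$ and $\sum_k\pi_{j,k}=\tr(Q_j\bar T_j)\le1$. By induction, $u_{j,k}\ge1/(2M)$ and $\sum_ku_{j,k}\le1$. So every iterate is feasible and every $\bar T_j$ is invertible.

Let $d^*$ be any feasible point, and let $T_j^*=\sum_kd^*_{j,k}T_{j,k}$. Choose probability vectors $u_j^*$ with $d^*_{j,k}\le(u^*_{j,k})^{1/r_j}$. At a given iteration put $z_j=\sum_ku^*_{j,k}\pi_{j,k}/u_{j,k}$. Since $x^{1/r_j}\le1+x$,
\begin{equation}\label{eq:z}
\tr(Q_jT_j^*)=\sum_k\pi_{j,k}\,d^*_{j,k}/d_{j,k}\le1+z_j .
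\end{equation}
The update multiplies $u_{j,k}$ by at least $(1-2h)(1+h\pi_{j,k}/u_{j,k})$, and $h\pi_{j,k}/u_{j,k}\le1/2$. We have $\ln(1-2h)\ge-4h$, and $\ln(1+x)\ge x/2$ on $[0,1/2]$. So the potential $\sum_ku^*_{j,k}\ln u_{j,k}$ increases by at least $h(z_j/2-4)$. It starts at $-\ln M$ and never exceeds $0$. Over at least $(\ln M)/h$ iterations, the average of $z_j$ is therefore at most $10$.

Hence some iteration has $\sum_jz_j\le10m$. By (\ref{eq:z}), condition (\ref{eq:good}) holds at that iteration with $T_j=T_j^*$. The returned value is no larger than the value at that iteration, so both bounds follow from (\ref{eq:cons}) and the monotonicity of $J$.

\emph{Finite precision.} Take $d_{j,k}$ to be a rational number with $O(\log M)$ bits between $\frac12u_{j,k}^{1/r_j}$ and $u_{j,k}^{1/r_j}$. In the update, replace $\pi_{j,k}$ by a nonnegative multiple of $1/(4M)$ in $[\pi_{j,k}-1/(2M),\pi_{j,k}]$, and define $z_j$ with these rounded scores. The potential argument is unchanged. The right side of (\ref{eq:z}) becomes $2(2+z_j)$, which is at most $24m$ at the good iteration.

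It remains to compute the scores to within $1/(8M)$. The projections onto the ranges of the $\sum_kT_{j,k}$ are rational, so the initial restriction can be carried out by projecting $y$ and using pseudo-inverses. The number $J(\bar\K)$ and the matrices $\bar T_j$, $\rho_j$ and $\bar T_j^{-1/2}\sigma_j\bar T_j^{-1/2}$ are rational, of size polynomial in the input length $L$. So are the characteristic polynomials of $\bar T_j$, $\rho_j$ and $\sigma_j$. By the standard root separation bounds, their nonzero roots, the gaps between distinct roots, and the nonzero distances from nonzero roots to the cut points $2^{p\ell}$ are at least $2^{-\mathrm{poly}(L)}$. Thus the ranks and the dyadic grouping can be decided exactly. All matrices in Section~\ref{sec:scores} have norm at most $2^{\mathrm{poly}(L)}$, and the system defining $\Pi$ has coefficient matrix $\succeq I$. Polynomially many bits therefore suffice to evaluate (\ref{eq:Q}) to the required accuracy.
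\end{proof}

\section{Proofs of Theorems~\ref{th:hard1} and~\ref{th:hard2}}

For $m=2$ we view $y$ and $\alpha$ as matrices, so that $(G\otimes T)\alpha=G\alpha T$.

\begin{de}[equality test]
A $(q,\zeta)$-test consists of rational positive matrices $G_0,\dots,G_q$ and $T_0,\dots,T_q$ and a rational output matrix $y$, such that the function
\[
\psi(g,t)=J\Big(G_0\otimes T_0+\sum_{\ell=1}^qg_\ell G_\ell\otimes\sum_{\ell=1}^qt_\ell T_\ell\Big),\qquad g,t\in[0,\infty)^q,
\]
has two properties:
\begin{enumerate}[i.]
\item $\psi(g,t)\le1+\zeta$ when $g$ and $t$ are the same coordinate vector,
\item $\psi(g,t)\ge\big(\langle g,t\rangle+\zeta\|g\|_1\|t\|_1+\zeta\big)^{-1}$ for all $g$ and $t$.
\end{enumerate}
\end{de}

We build tests from the following matrices. For a set $\Omega$ of positions, $P_\Omega$ sets all entries outside $\Omega$ to zero.

\begin{lem}\label{lem:pattern}
Let $\theta>0$. Let either \textup{(a)} $q=2$ and $\Omega=\{(i,k):i\le k\}$, or \textup{(b)} $q$ be a power of $4$ and $\Omega=\{(i,k):i=k\}$. Then there are a rational square matrix $X$ supported on $\Omega$, with $\|X\|_2=1$, and rational orthogonal projections $E_1,\dots,E_q$ such that
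\[
\|E_\ell XE_{\ell'}\|_2<\theta\quad(\ell\ne\ell'),\qquad\|P_\Omega(qE_\ell XE_\ell)-X\|_2<\theta .
\]
\end{lem}

\begin{proof}
In case (b), take $X=I/\sqrt q$ of size $q$, and let $E_\ell$ project onto the $\ell$th column of a Hadamard matrix. Each $E_\ell$ has constant diagonal $1/q$, so both left sides are zero.

In case (a) we use the classical approximate null vector of a Toeplitz operator whose symbol has a jump. For $t\in(-\pi,\pi]$, let $s(e^{it})=1$ if $t\ge0$ and $s(e^{it})=-1$ otherwise. For $0<\gamma<1$ put $w=1-\gamma e^{it}$ and $x=w^{-1/2}$. Write $w=|w|e^{-i\phi}$, where $|\phi|<\pi/2$ and $s\sin\phi\ge0$. Then
\[
|sx-i\bar x|^2=\frac{2-2|\sin\phi|}{|w|}\le\frac{2\cos\phi}{|w|}=2\operatorname{Re}\frac1w .
\]
The right side has mean $2$ over the circle, while the mean of $|x|^2=1/|w|$ tends to infinity as $\gamma\to1$. Remove the constant term of $x$, truncate its Taylor series and normalize. For any $\theta'>0$ this gives a polynomial, again called $x$, with $x(0)=0$, $\|x\|_{L^2}=1$ and $\|sx-i\bar x\|_{L^2}<\theta'$.

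Let $S$ be the cyclic shift of size $N$ with ones on the superdiagonal. Put $X_N=x(S)/\sqrt N$, $\Sigma=s(S)$ and $E_{1,2}=(I\pm\Sigma)/2$. The $E_\ell$ are complementary Hermitian projections that commute with $X_N$. So $E_\ell X_NE_{\ell'}=0$ for $\ell\neq\ell'$, and $2E_\ell X_NE_\ell=X_N\pm\Sigma X_N$.

As $N\to\infty$, convergence of Riemann sums gives $\|X_N\|_2\to1$ and $\lim\|\Sigma X_N-iX_N^*\|_2<\theta'$. Moreover $X_N$ differs from its strictly upper triangular part in a bounded number of entries, each of size $O(N^{-1/2})$. Hence $\|P_\Omega X_N^*\|_2\to0$ and $\limsup\|P_\Omega(\Sigma X_N)\|_2<\theta'$. For small $\theta'$ and large $N$, the normalized strictly upper triangular part of $X_N$ thus satisfies the required inequalities over $\mathbb C$.

Now replace each complex entry by its real $2\times2$ representation, and divide $X$ by $\sqrt2$. The new $X$ is upper triangular with unit norm, and neither left side increases. Finally, the inequalities are strict, and rational unit vectors and rational orthogonal projections are dense. So all matrices can be taken rational.
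\end{proof}

\begin{lem}\label{lem:test}
For every $\zeta>0$ there is a $(2,\zeta)$-test with $G_0=T_0=0$. For every $\zeta>0$ and every power $q$ of $4$ there is a $(q,\zeta)$-test with diagonal $G_0$ and $T_0$.
\end{lem}

\begin{proof}
Take $0<\theta<1$ with $\sqrt\theta$ rational and $5q^2\sqrt\theta\le\zeta$, and apply Lemma~\ref{lem:pattern}. Put $\Lambda=\diag(\theta^{\,i})$, $\Lambda'=\diag(\theta^{-k-1/2})$, $\tilde E_\ell=E_\ell+\sqrt\theta\,I$ and
\[
y=\Lambda X\Lambda',\qquad G_\ell=q\,\Lambda\tilde E_\ell\Lambda,\qquad T_\ell=\Lambda'\tilde E_\ell\Lambda'\qquad(1\le\ell\le q).
\]
In case (a) let $G_0=T_0=0$. In case (b) let $G_0=\Lambda^4$ and $T_0=\theta^2\Lambda'^4$. The substitution $Z=\Lambda\alpha\Lambda'$ turns (\ref{eq:dual}) into
\begin{equation}\label{eq:psi}
\psi(g,t)=\max_Z\ 2\langle X,Z\rangle-\sum_{i,k}w_{ik}Z_{ik}^2-q\sum_{\ell,\ell'}g_\ell t_{\ell'}\langle Z,\tilde E_\ell Z\tilde E_{\ell'}\rangle .
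\end{equation}
Here $w_{ik}=\theta^{2(k-i)+1}$ in case (a), and $w_{ik}=\theta^{2(k-i)+1}+\theta^{2(i-k)+1}$ in case (b). In both cases $w_{ik}\le2\theta$ on $\Omega$ and $w_{ik}\ge1/\theta$ outside $\Omega$. We also have
\[
q\|E_\ell XE_\ell\|_2^2=\langle X,P_\Omega(qE_\ell XE_\ell)\rangle\le1+\theta .
\]

To prove (ii), restrict (\ref{eq:psi}) to multiples of $X$. Since $\langle X,\tilde E_\ell X\tilde E_{\ell'}\rangle\le\|E_\ell XE_{\ell'}\|_2^2+3\sqrt\theta$, we get
\[
1/\psi(g,t)\le2\theta+\langle g,t\rangle+(\theta+q\theta^2+3q\sqrt\theta)\|g\|_1\|t\|_1 .
\]

To prove (i), let $g=t$ be the $\ell$th coordinate vector. Write $X=F+X'+X''$ with $F=qE_\ell XE_\ell$, $X'=X-P_\Omega F$ and $X''=P_\Omega F-F$. Then $\|X'\|_2\le\theta$, while $X''$ vanishes on $\Omega$ and $\|X''\|_2\le q$. We have $\langle Z,\tilde E_\ell Z\tilde E_\ell\rangle\ge\|E_\ell ZE_\ell\|_2^2+\theta\|Z\|_2^2$, and
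\begin{align*}
2\langle F,Z\rangle-q\|E_\ell ZE_\ell\|_2^2&\le\|F\|_2^2/q\le1+\theta,\\
2\langle X',Z\rangle-q\theta\|Z\|_2^2&\le\theta,\\
2\langle X'',Z\rangle-\textstyle\sum_{i,k}w_{ik}Z_{ik}^2&\le q^2\theta .
\end{align*}
Adding these gives $\psi(g,t)\le1+2\theta+q^2\theta\le1+\zeta$.
\end{proof}

We reduce from Label Cover. An instance is a bipartite graph $(U,V,\mathcal E)$, regular on each side, with a map $\phi_e:[L]\to[L]$ for each edge. A labeling of the vertices by $[L]$ satisfies $e=(u,v)$ if $\phi_e$ sends the label of $u$ to the label of $v$. For every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\zeta$ of them~\cite{ALMSS,Raz,Feige}.

\begin{proof}[Proof of Theorems~\ref{th:hard1} and~\ref{th:hard2}]
Take $q=2$ for Theorem~\ref{th:hard1}, and take a power $q>c$ of $4$ for Theorem~\ref{th:hard2}. Fix a small $\zeta>0$ and the corresponding $(q,\zeta)$-test of Lemma~\ref{lem:test}.

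Consider first the random pair $(G_\ell,T_\ell)$ with $\ell$ uniform in $[q]$. Its expected objective is at most $1+\zeta$. The objective at the means is at least $(1/q+2\zeta)^{-1}$. Letting $\zeta\to0$ proves the assertions about~(\ref{eq:jensen}).

Now take a Label Cover instance. We build block diagonal matrices with one block for each pair $(e,\chi)$, where $e\in\mathcal E$ and $\chi:[L]\to[q]$ is any map.
\begin{itemize}
\item For each $u\in U$ and $a\in[L]$, the first dictionary contains the matrix whose block $(e,\chi)$ is $|U|\,G_{\chi(\phi_e(a))}$ if $u\in e$, and zero otherwise.
\item For each $v\in V$ and $b\in[L]$, the second dictionary contains the matrix whose block $(e,\chi)$ is $|V|\,T_{\chi(b)}$ if $v\in e$, and zero otherwise.
\item The output matrix and the two fixed factors repeat $y$, $G_0$ and $T_0$ in every block.
\end{itemize}
We pad the smaller dictionary with zero matrices. The construction has polynomial size, since $L$, $q$ and the test are fixed. Call the weights $d_{u,a}$ and $d'_{v,b}$. The linear system decouples over the blocks, so the objective divided by the number of blocks is $\E_{e,\chi}\,\psi(g,t)$, where for $e=(u,v)$
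\[
g_\ell=|U|\sum_{a:\,\chi(\phi_e(a))=\ell}d_{u,a},\qquad t_\ell=|V|\sum_{b:\,\chi(b)=\ell}d'_{v,b}.
\]

Suppose that a labeling satisfies all edges. Put weight $1/|U|$ on the label of each $u$, and weight $1/|V|$ on the label of each $v$. In every block $g$ and $t$ are the same coordinate vector, so the normalized objective is at most $1+\zeta$.

Suppose instead that no labeling satisfies more than a fraction $\zeta$ of the edges, and take any feasible weights. Let $x_u=|U|\sum_ad_{u,a}$ and $x'_v=|V|\sum_bd'_{v,b}$. By regularity, $\E_ex_u\le1$ and $\E_ex'_v\le1$. Label the vertices independently with probabilities proportional to their weights, and arbitrarily where all weights vanish. Let $\mu_e$ be the probability that $e$ is satisfied, so that $\E_e\mu_e\le\zeta$. Two distinct labels have the same image under $\chi$ with probability $1/q$, so $\E_\chi\langle g,t\rangle\le x_ux'_v(\mu_e+1/q)$. By (ii) and Jensen's inequality,
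\[
\E_\chi\psi(g,t)\ge1/s_e,\qquad s_e=x_ux_v'(\mu_e+1/q+\zeta)+\zeta .
\]
H\"older's inequality with three equal exponents gives $\E_es_e^{1/3}\le(1/q+2\zeta)^{1/3}+\zeta^{1/3}$. Hence the normalized objective is at least
\[
\E_es_e^{-1}\ge\big(\E_es_e^{1/3}\big)^{-3}\ge\big((1/q+2\zeta)^{1/3}+\zeta^{1/3}\big)^{-3}.
\]
This tends to $q>c$ as $\zeta\to0$, so for small $\zeta$ it exceeds $c(1+\zeta)$. Evaluating the objective at a $c$-approximate solution then distinguishes the two kinds of instances.
\end{proof}

\end{document}
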